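# Blind spots in Sign-Perturbed-Sums undermodelling detection, and how to remove them

Claude

*Autonomous unpublished manuscript*

**Abstract.** The UD-SPS algorithm reports that a finite impulse response model is too short by returning an empty confidence region. For this purpose it correlates the residuals with $s$ extra input lags. We determine exactly how large $s$ must be for detection to succeed for every undermodelled rational plant with $r$ poles of modulus at most $\rho<1$, under every sufficiently exciting open-loop input. One lag is enough for $r=1$, but for each $r\ge2$ the answer diverges like $1/(1-\rho)$. Moreover, no fixed finite set of stable filters of the past input works for all stable second-order plants. In contrast, $r$ *mirrored* regressors, each the sum of a past input sample and a present or future one, work for all stable plants of order $r$. No smaller set of linear regressors does. The same regressors give an instrumental variable estimator whose consistency, in open loop and under persistent excitation, has no exceptional stable plants or input spectra.

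*Keywords:* System identification; Confidence regions; Undermodelling; Positive real functions; Instrumental variables

## 1. Introduction

A confidence region for the parameters of a model is useful only if the model class is adequate. The Sign-Perturbed Sums (SPS) method [2] gives regions with exact finite sample coverage under independent symmetric noise, but it takes the model order for granted. Carè, Campi, Csáji and Weyer [1] addressed this limitation with UD-SPS, which appends $s$ further delayed inputs to the regressor of a Finite Impulse Response (FIR) model. Coverage remains exact if the model is correct. Otherwise the region eventually becomes empty, provided that a *detectability condition* holds.

That condition involves the unknown plant. In [1] it is regarded as mild, and $s=1$, $2$ or $3$ is suggested. For a plant of order $r$ and a white input, $s=r$ is indeed enough. This leads to the question studied here: *how many extra regressors guarantee detection whatever the colour of the input, and which ones should they be?*

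### 1.1. Aim and structure of the paper

We consider stable single-input single-output plants of order at most $r$, operated in open loop. The FIR model has order $d$, and the input is persistently exciting of order $d+r+s$. The extra regressors are linear filters of the input, chosen without knowing its spectrum. The main results are as follows.

- Delayed inputs guarantee detection if and only if the plant denominator has a positive real polynomial multiple of degree at most $s$ (Theorem 1). We solve the resulting extremal problem in closed form (Theorem 3). With poles of modulus at most $0.9$, second-order plants need 7 lags and fourth-order plants need 31.
- Every finite set of stable filters of $U_{t-1},U_{t-2},\dots$ fails for some stable second-order plant and some input (Theorem 4).
- The $r$ regressors $U_{t-d-j}+U_{t-1+j}$, $j=1,\dots,r$, never fail, wherever the stable poles lie, and their number is minimal (Theorem 5).

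Section 2 gives the set-up. Sections 3 and 4 treat delayed and mirrored inputs. Section 5 computes the worst-case share of the model error that delayed inputs can see. When this share is positive and the plant starts at rest, it yields a finite sample accuracy bound for all models in a nonempty region. Section 6 gives numerical values and Section 7 concludes.

### 1.2. Related literature

The closest earlier work is the consistency theory of instrumental variable (IV) methods of Söderström and Stoica [3,4]. As Section 4.3 shows, detectability is equivalent to an IV rank condition. For delayed inputs as instruments, they proved that the rank is full if the input is white or the denominator is strictly positive real. They also showed that it is generically full, and that counterexamples exist. The easy half of Theorem 1 is their positive real argument with a polynomial multiplier. Generic nonsingularity is still the form taken by recent IV guarantees [5], and a related failure caused by input colour is given in [6]. To our knowledge, the converse in Theorem 1, the exact number of lags, the obstruction for past inputs and the mirrored construction are new.

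Multipliers that make polynomials positive real are studied in [7]. The arc condition in Theorem 2 is similar in spirit to Kaplan's criterion for close-to-convex functions [8]. Future input samples appear in noncausal FIR identification [9], where they serve to represent unstable dynamics.

Ljung and Guo [10] bound the model error in terms of a residual correlation statistic and a term for the tail of the impulse response. Section 5 gives a purely multiplicative bound for rational plants, with the best constant. Its proof uses the duality between weighted least squares and uniform approximation that is familiar from Krylov methods [11].

## 2. The UD-SPS algorithm and its blind spots

### 2.1. The set-up

The symbol $z$ denotes both the unit delay, $zU_t=U_{t-1}$, and a complex variable. The unit circle is $\mathbb T$, and $\|\cdot\|_\infty$ is the maximum modulus on $\mathbb T$. Let $\mathcal P_k$ be the space of real polynomials of degree less than $k$, with $\mathcal P_k=\{0\}$ for $k\le0$. A *filter* is a real series $\sum_{k\in\mathbb Z}l_kz^k$ with $\sum|l_k|<\infty$.

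Fix integers $d,r,s\ge1$. The model is $\varphi_t^T\theta$, with $\varphi_t=[U_{t-1},\dots,U_{t-d}]^T$. The data are generated by

$$Y_t=G(z)U_{t-1}+N_t,\qquad G\in\mathcal G(A)=\{B/A:\ B\in\mathcal P_{d+r}\},$$

where

$$A(z)=\prod_{j=1}^r(1-a_jz),\qquad |a_j|<1,$$

has real coefficients. We call $a_1,\dots,a_r$ the poles, and allow some of them to be zero. Every stable strictly proper plant of order at most $r$ has this form. The plant is *undermodelled* if $G\notin\mathcal P_d$. The noise variables are independent and symmetric about zero, with $\mathbb E[N_t^2]\le\sigma^2<\infty$.

Except in Theorem 7, the input is a bounded deterministic two-sided sequence with a spectral measure $\mu$. This means that $\frac1n\sum_{t=1}^nU_tU_{t-k}\to\int_{\mathbb T}z^k\,d\mu$ for every $k$. For any filters $F$ and $L$, it follows that

$$\frac1n\sum_{t=1}^n(FU)_t(LU)_t\ \to\ \langle F,L\rangle_\mu=\int_{\mathbb T}\operatorname{Re}(F\bar L)\,d\mu .$$

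The input is persistently exciting of order $k$ if the support of $\mu$ has at least $k$ points.

Any conjugation-invariant measure on the $T$-th roots of unity is the spectral measure of the periodic input $U_t=\sum_\zeta\sqrt{\mu(\zeta)}\,\zeta^t$. Averaging the masses at $\zeta$ and $\bar\zeta$ does not change $\langle F,L\rangle_\mu$. We can therefore ignore conjugation invariance when constructing measures.

### 2.2. Review of UD-SPS

A *bank* is a list of filters $L_1,\dots,L_s$ such that

$$\mathcal V=\mathcal P_d+\operatorname{span}\{L_1,\dots,L_s\}$$

has dimension $d+s$. The *delayed bank* used in [1] is $L_j=z^{d-1+j}$, for which $\mathcal V=\mathcal P_{d+s}$. Put

$$\psi_t=[L_1U_{t-1},\dots,L_sU_{t-1}]^T,\qquad \varphi'_t=\begin{bmatrix}\varphi_t\\ \psi_t\end{bmatrix},\qquad R'_n=\frac1n\sum_{t=1}^n\varphi'_t\varphi_t'^T .$$

Choose integers $m>q>0$. Let $\alpha_{0,t}=1$, and let $\alpha_{i,t}$, $1\le i<m$, be independent fair signs, independent of the noise. Define

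$$Q_i(\theta)=R_n'^{-1/2}\frac1n\sum_{t=1}^n\alpha_{i,t}\varphi'_t(Y_t-\varphi_t^T\theta).$$

The region $\widehat\Theta_n^{\rm UD}$ consists of those $\theta$ for which at least $q$ of the numbers $\|Q_i(\theta)\|$, $i\ge1$, exceed $\|Q_0(\theta)\|$. Ties are broken by a random ordering of the indices.

We call an input *admissible* if it is persistently exciting of order $d+r+s$ and $\lim R'_n\succ0$. For the delayed bank, and for the mirrored bank of Section 4, the first requirement implies the second.

We use three results of [1, Theorems 2, 3 and 5], which apply to general $\psi_t$ (footnote 5 there).

1. If $G\in\mathcal P_d$, the region contains the true parameter with probability exactly $1-q/m$.
2. If the input is admissible and the $\mu$-orthogonal projection of $G$ on $\mathcal V$ lies outside $\mathcal P_d$, then almost surely the region is empty for all large $n$. The requirement on the projection is the detectability condition (28) of [1].
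3. If the input is admissible and the projection lies in $\mathcal P_d$, then almost surely the region is eventually contained in every ball centred at the coefficient vector of the projection.

The last two results need $\frac1n\sum\varphi'_tY_t$ to converge almost surely, and the sequences $\|\varphi_t'\|^4/t^2$ and $\mathbb E[Y_t^2]^2/t^2$ to be summable. Here this follows from boundedness and Kolmogorov's strong law.

### 2.3. Blind spots

The projection of $G$ lies in $\mathcal P_d$ exactly when $G-P\perp\mathcal V$ for some $P\in\mathcal P_d$. Since $\mathcal P_d\subset\mathcal G(A)$, this suggests the following definition.

**Definition 1.** A *blind spot* for $A$ is a nonzero $E\in\mathcal G(A)$, together with an admissible input, such that $\langle E,P\rangle_\mu=0$ for all $P\in\mathcal V$. A bank is *complete* for $A$ if it has no blind spot.

In a blind spot $\langle E,E\rangle_\mu>0$, because $E$ has fewer than $d+r$ zeros. In particular $E\notin\mathcal P_d$. Thus completeness means that the detectability condition holds for every undermodelled plant in $\mathcal G(A)$ and every admissible input.

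**Lemma 1.** *If $s<r$, then for every bank and every $A$, every admissible input is part of a blind spot.*

**Proof.** Orthogonality to $\mathcal V$ imposes $d+s$ linear conditions on the space $\mathcal G(A)$, whose dimension is $d+r$. □

A blind spot is a failure of the algorithm itself, and not only of a sufficient condition.

**Proposition 1** (*Behaviour in a Blind Spot*). *Let $E$ and a periodic input form a blind spot. Let the noise be i.i.d. and symmetric, with variance $\sigma^2\in(0,\infty)$. For any $\bar\theta$ and any $c\ne0$, consider the undermodelled plant*

$$Y_t=\varphi_t^T\bar\theta+cE(z)U_{t-1}+N_t .$$

*Then almost surely $\widehat\Theta_n^{\rm UD}$ is eventually contained in every ball centred at $\bar\theta$, and*

$$\liminf_{n\to\infty}\Pr\{\bar\theta\in\widehat\Theta_n^{\rm UD}\}\ge1-q/m .$$

**Proof.** The first claim is item 3 above. For the second, put $e_t=cE(z)U_{t-1}$. The sequence $\varphi'_te_t$ is periodic with zero average, so its partial sums are bounded.

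The vectors with blocks $\varphi'_tN_t$ and $\alpha_{i,t}\varphi'_t(N_t+e_t)$, $1\le i<m$, are independent over $t$, centred, and periodic in distribution. Their blocks are uncorrelated. By the central limit theorem, the $\sqrt n\,Q_i(\bar\theta)$ converge jointly in distribution to independent centred Gaussian vectors $Z_i$. The covariance of $Z_0$ is $\sigma^2I$, and the other covariances are at least $\sigma^2I$.

Hence each $\|Z_i\|$ stochastically dominates $\|Z_0\|$, and ties have probability zero. With probability at least $1-q/m$, at least $q$ of them exceed $\|Z_0\|$. □

So, however large the unmodelled part is, the limiting probability of a warning is at most $q/m$.

## 3. UD-SPS with delayed inputs

### 3.1. A positive real criterion

A nonzero real polynomial $p$ is called *positive real* if $\operatorname{Re}p\ge0$ on $\mathbb T$. By the minimum principle, $\operatorname{Re}p>0$ in the open unit disc.

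**Theorem 1** (*Completeness of the Delayed Bank*). *The delayed bank is complete for $A$ if and only if $AM$ is positive real for some $M\in\mathcal P_{s-r+1}$. If it is not complete, it has a blind spot with a periodic input.*

The criterion does not depend on $d$, so raising the model order does not remove the problem.

**Proof.** By Lemma 1 we may assume $s\ge r$.

*Sufficiency.* Let $E=C/A$ with $0\ne C\in\mathcal P_{d+r}$. Then $CM\in\mathcal P_{d+s}$, and

$$\langle E,CM\rangle_\mu=\int|E|^2\operatorname{Re}(AM)\,d\mu .$$

The function $\operatorname{Re}(AM)$ is a nonzero nonnegative trigonometric polynomial of degree at most $s$, so it has at most $s$ distinct zeros. The integrand therefore vanishes at no more than $d+r+s-1$ points. The integral is positive for every admissible input.

*Necessity.* Suppose that no such $M$ exists. Put $\ell=d+r-1$ and $C_0=1-z^\ell$, and let $Z$ be the set of zeros of $C_0$. For $\zeta\in\mathbb T$, define a functional on $\mathcal P_{s-r+1}$ by

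$$\lambda_\zeta(M)=\operatorname{Re}\Big[\frac{C_0}{A}\,\overline{C_0M}\Big](\zeta)=\Big|\frac{C_0(\zeta)}{A(\zeta)}\Big|^2\operatorname{Re}(AM)(\zeta).$$

Only $M=0$ makes all these values nonnegative. Let $T\ge d+r+s$ be a large multiple of $\ell$, and let $\Omega$ be the set of $T$-th roots of unity outside $Z$. By Lemma 2 in the Appendix, every functional on $\mathcal P_{s-r+1}$ is a combination of the $\lambda_\zeta$, $\zeta\in\Omega$, with positive coefficients. In particular, $\sum_\Omega w^0_\zeta\lambda_\zeta=0$ for some positive weights $w^0$.

For $\delta\in\mathbb R$, $w\in\mathbb R^\Omega$ and $C_1\in\mathcal P_\ell$, define a functional on $\mathcal P_{d+s}$ by

$$\Phi_\delta(w,C_1)[P]=\sum_{\zeta\in\Omega}w_\zeta\operatorname{Re}\frac{(C_0+\delta C_1)\bar P}{A}(\zeta)+\sum_{\zeta\in Z}\operatorname{Re}\frac{C_1\bar P}{A}(\zeta).$$

The second sum vanishes on the subspace $C_0\mathcal P_{s-r+1}$, which has codimension $\ell$. It also depends injectively on $C_1$. Indeed, if $P\in\mathcal P_\ell$ interpolates $C_1/A$ on $Z$, the sum equals $\sum_Z|C_1/A|^2$, which is positive unless $C_1=0$. As $C_1$ varies, the second sum therefore ranges over all functionals that vanish on $C_0\mathcal P_{s-r+1}$.

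On that subspace, $\Phi_0(w,C_1)[C_0M]=\sum_\Omega w_\zeta\lambda_\zeta(M)$. It follows that the linear map $\Phi_0$ is onto the dual of $\mathcal P_{d+s}$, and that $\Phi_0(w^0,C_1^0)=0$ for some $C_1^0$. By the implicit function theorem, for small $\delta>0$ the equation $\Phi_\delta(w,C_1)=0$ has a solution near $(w^0,C_1^0)$. For this solution all $w_\zeta$ are positive and $C_0+\delta C_1\ne0$.

Give mass $w_\zeta$ to each $\zeta\in\Omega$ and mass $1/\delta$ to each point of $Z$. Put $E=(C_0+\delta C_1)/A$. Then $\langle E,P\rangle_\mu=\Phi_\delta(w,C_1)[P]=0$ for all $P\in\mathcal P_{d+s}$. This is a blind spot with an input of period $T$. □

### 3.2. The role of the group delay

Let

$$K_a(\omega)=\frac{1-|a|^2}{|1-ae^{\mathrm i\omega}|^2},\qquad \tau_A=\sum_{j=1}^rK_{a_j},\qquad J(A,s)=\frac1{2\pi}\int_0^{2\pi}(\tau_A-s)_+\,d\omega .$$

The function $\tau_A$ is the group delay of the all-pass filter with poles $a_j$, and its mean value is $r$. The number $J$ measures, in full turns of phase, how far this delay exceeds the $s$ available lags. Differentiation gives

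$$2\frac{d}{d\omega}\arg A(e^{\mathrm i\omega})=r-\tau_A(\omega).\tag{1}$$

Write $A_\lambda(z)=A(\lambda z)$. For $0\le\lambda<1$, the function $\tau_{A_\lambda}$ is the convolution of $\tau_A$ with the positive probability density $K_\lambda/2\pi$. Jensen's inequality yields

$$J(A_\lambda,s)\le J(A,s),\tag{2}$$

with strict inequality if $\tau_A-s$ takes both signs.

**Theorem 2** (*Group Delay Conditions*). *Let $s\ge r$.*

*(i) If $J(A,s)\le1$, the delayed bank is complete for $A$.*

*(ii) If the delayed bank is complete for $A$, then $\int_I(\tau_A-s)\,d\omega\le2\pi$ for every interval $I$.*

**Proof.** Put $k=s-r$.

(i) First suppose that $J(A,s)<1$. Using a continuous branch of the argument, let

$$\gamma(\omega)=\frac{k\omega}{2}+\arg A(e^{\mathrm i\omega}),\qquad g_\beta(\omega)=\cos(\gamma(\omega)-\beta).$$

By (1), $2\gamma'=s-\tau_A$, and hence $\gamma(\omega+2\pi)=\gamma(\omega)+k\pi$.

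Let $\nu(\beta)$ be the number of zeros of $g_\beta$ in $[0,2\pi)$. For all but finitely many $\beta\in[0,\pi)$, these zeros are simple. For such $\beta$, we have $\nu(\beta)\ge k$, since $\gamma$ gains $k\pi$ over a period. Also $\nu(\beta)$ has the parity of $k$, since $g_\beta(\omega+2\pi)=(-1)^kg_\beta(\omega)$. A change of variables on the intervals of monotonicity of $\gamma$ gives

$$\frac1\pi\int_0^\pi\nu(\beta)\,d\beta=\frac1\pi\int_0^{2\pi}|\gamma'|\,d\omega=k+2J(A,s)<k+2 .$$

So for some $\beta$, the function $g_\beta$ has exactly $k$ zeros $\omega_1,\dots,\omega_k$ in $[0,2\pi)$, all simple.

Put $u(\omega)=\pm\prod_{j=1}^k\sin\frac{\omega-\omega_j}{2}$, with the sign chosen so that $ug_\beta\ge0$. Then

$$\widetilde M(e^{\mathrm i\omega})=e^{-\mathrm i\beta}e^{\mathrm ik\omega/2}u(\omega)$$

is a complex polynomial of degree $k$ in $e^{\mathrm i\omega}$. The function $f=\operatorname{Re}(A\widetilde M)=|A|\,u\,g_\beta$ is nonnegative and not identically zero. Let $M$ be obtained by taking the real parts of the coefficients of $\widetilde M$. Then $\operatorname{Re}(AM)(e^{\mathrm i\omega})=\frac12(f(\omega)+f(-\omega))$, so $AM$ is positive real and Theorem 1 applies.

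If $J(A,s)=1$, then $\tau_A-s$ takes both signs, because its mean is $r-s\le0$. By the strict form of (2), each $A_\lambda$ with $\lambda<1$ has a multiplier $M_\lambda\in\mathcal P_{k+1}$. Normalize $\|M_\lambda\|_\infty=1$ and take a convergent subsequence as $\lambda\uparrow1$. Its limit is a multiplier for $A$.

(ii) By Theorem 1 there is a positive real $p=AM$ with $M\in\mathcal P_{k+1}$. For $\lambda<1$, the argument of $p(\lambda z)$ stays in $(-\pi/2,\pi/2)$ on the closed disc. In particular, $M(\lambda z)$ is a constant times $\prod_{j=1}^k(1-b_jz)$ with $|b_j|<1$. By (1),

$$2\frac d{d\omega}\arg p(\lambda e^{\mathrm i\omega})=s-\tau_{A_\lambda}-\sum_{j=1}^kK_{b_j}\le s-\tau_{A_\lambda}.$$

The integral of the left-hand side over $I$ exceeds $-2\pi$. Letting $\lambda\uparrow1$ proves the claim. □

### 3.3. The exact number of lags

**Theorem 3** (*Number of Extra Lags*). *Let $0<\rho<1$ and $\kappa=(1+\rho)/(1-\rho)$. The delayed bank is complete for every $A$ with $r$ poles of modulus at most $\rho$ if and only if either $s\ge r\kappa$, or $r\le s<r\kappa$ and*

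$$r\arctan(\kappa x)-s\arctan x\le\frac\pi2,\qquad x=\sqrt{\frac{r\kappa-s}{\kappa(s\kappa-r)}} .\tag{3}$$

*The least such integer $s^*(r,\rho)$ has the following properties.*

*(a) $s^*(1,\rho)=1$.*

*(b) For fixed $\rho$, $s^*(r,\rho)\sim r\kappa$ as $r\to\infty$.*

*(c) For fixed $r\ge2$, $s^*(r,\rho)\sim r(1+\cos y_r)/(1-\rho)$ as $\rho\uparrow1$, where $y_r\in(0,\pi)$ solves $y-\sin y=\pi/r$.*

**Proof.** Lemma 1 shows that $s\ge r$ is necessary. Let $A^\circ=(1-\rho z)^r$. By subadditivity of the positive part, rotation invariance and (2),

$$J(A,s)\le\sum_{j=1}^r\frac1{2\pi}\int\Big(K_{a_j}-\frac sr\Big)_+\le\frac r{2\pi}\int\Big(K_\rho-\frac sr\Big)_+=J(A^\circ,s).$$

Hence $J(A^\circ,s)\le1$ is sufficient, by Theorem 2(i). The set where $rK_\rho>s$ is a single arc, possibly empty. So the same inequality is necessary, by Theorem 2(ii) applied to $A^\circ$.

It remains to compute $J(A^\circ,s)$. With $t=\tan(\omega/2)$,

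$$K_\rho(\omega)=\frac{\kappa(1+t^2)}{1+\kappa^2t^2}=\frac d{d\omega}\,2\arctan(\kappa t).$$

If $s\ge r\kappa$, then $J(A^\circ,s)=0$. Otherwise $rK_\rho>s$ exactly when $|t|<x$, and $J(A^\circ,s)$ is $2/\pi$ times the left-hand side of (3).

For (a), take $M=1$ in Theorem 1. For (b), note that $J(A^\circ,s)/r$ is a nonincreasing function of $s/r$ alone, positive exactly when $s/r<\kappa$. For (c), fix $y\in(0,\pi)$ and put $s=r\kappa\cos^2(y/2)$. As $\rho\uparrow1$, we have $\kappa x\to\tan(y/2)$, and therefore $J(A^\circ,s)\to r(y-\sin y)/\pi$. This limit is strictly increasing in $y$, and $J$ is nonincreasing in $s$. Thus $s^*\sim r\kappa\cos^2(y_r/2)$. □

## 4. UD-SPS with mirrored inputs

### 4.1. Past inputs are not enough

One might hope to avoid the divergence in Theorem 3 by replacing the delays with filters of long memory, such as Laguerre filters. No fixed choice of this kind succeeds.

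**Theorem 4** (*Obstruction for Past Inputs*). *Suppose that $L_1,\dots,L_s$ contain no negative powers of $z$, so that $\psi_t$ depends only on $U_{t-1},U_{t-2},\dots$. Let $r=2$. For all $\rho<1$ sufficiently close to $1$, the function $E=(1-\rho z)^{-2}$ forms a blind spot with some periodic input.*

**Proof.** We claim that, for $\rho$ close to $1$, no nonzero $P\in\mathcal V$ satisfies $\operatorname{Re}[(1-\rho z)^2P]\ge0$ on $\mathbb T$.

Otherwise, compactness of the unit sphere of $\mathcal V$ gives a nonzero $P\in\mathcal V$ such that $p=(1-z)^2P$ has nonnegative real part on $\mathbb T$. The function $p$ is analytic in the disc and continuous on its closure, so $\operatorname{Re}p\ge0$ throughout. Harnack's inequality gives

$$0\le\frac{1-x}{1+x}\,p(0)\le p(x)\le(1-x)^2\|P\|_\infty,\qquad 0<x<1 .$$

Letting $x\uparrow1$ shows that $p(0)=0$. The minimum principle then gives $p=0$, a contradiction.

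On $\mathbb T$, $\operatorname{Re}(E\bar P)$ has the same sign as $\operatorname{Re}[(1-\rho z)^2P]$. By the claim, Lemma 2 applies to the functionals $P\mapsto\operatorname{Re}(E\bar P)(\zeta)$ on $\mathcal V$. For large $T$, it gives positive masses on the $T$-th roots of unity for which $E\perp\mathcal V$. The functionals at these roots span the dual of $\mathcal V$, so no nonzero $P\in\mathcal V$ vanishes at all of them. The input is therefore admissible. □

### 4.2. The mirrored bank

The exact coverage of UD-SPS does not require $\psi_t$ to depend only on the past, because the input is exogenous. We reflect each extra lag about the centre of the model window and add the two samples:

$$\psi_t=\big[\,U_{t-d-1}+U_t,\ \ U_{t-d-2}+U_{t+1},\ \dots,\ U_{t-d-r}+U_{t+r-1}\,\big]^T .\tag{4}$$

This *mirrored bank* has $s=r$ and $L_j=z^{d-1+j}+z^{-j}$. In online operation, it postpones the use of $Y_t$ by $r-1$ steps.

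**Theorem 5** (*Completeness of the Mirrored Bank*). *The mirrored bank is complete for every stable $A$ with $r$ poles. Consequently, under the assumptions of Section 2.1, UD-SPS with (4) has the following properties for every input that is persistently exciting of order $d+2r$.*

*(i) If $G\in\mathcal P_d$, its coverage is exactly $1-q/m$ whenever $R'_n$ is invertible.*

*(ii) If $G\in\mathcal G(A)\setminus\mathcal P_d$, then almost surely its region is empty for all large $n$.*

*No bank with fewer than $r$ filters is complete for any such $A$.*

**Proof.** For a filter $F$, write $F^\#(z)=z^{d-1}F(1/z)$. This operation maps $\mathcal P_d$ to itself and exchanges $z^{-j}$ with $z^{d-1+j}$. On $\mathbb T$ we have $|F^\#|=|F|$.

Suppose that $E=C/A$, with $C\in\mathcal P_{d+r}$, is orthogonal to $\mathcal V$. The Laurent polynomial $F(z)=C(z)A(1/z)$ contains only the powers from $-r$ to $d+r-1$. Therefore

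$$P=F+F^\#\in\mathcal V .$$

On $\mathbb T$ we have $P=|A|^2(E+E^\#)$. Since $|E|=|E^\#|$,

$$\operatorname{Re}\big[E\,\overline{(E+E^\#)}\big]=\tfrac12|E+E^\#|^2 .$$

It follows that

$$0=\langle E,P\rangle_\mu=\frac12\int\frac{|P|^2}{|A|^2}\,d\mu .$$

So $P$ vanishes on the support of $\mu$, which has at least $d+2r$ points. Since $z^rP\in\mathcal P_{d+2r}$, we obtain $P=0$, that is, $E=-E^\#$.

The series of $E$ contains no negative powers, and the series of $E^\#$ contains no powers above $d-1$. Hence $E\in\mathcal P_d\subset\mathcal V$. Then $\langle E,E\rangle_\mu=0$, and $E=0$.

This proves completeness. Claims (i) and (ii) follow from Section 2.2, and the last claim is Lemma 1. □

**Remark 1.** The samples $U_t,U_{t+1},\dots$ have no influence on $Y_t$. Their role is to make the factor $A(1/z)$ available, which cancels the phase of $1/A$ for every $A$. Neither $A$ nor the input spectrum has to be known.

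### 4.3. A consequence for instrumental variables

Let $Y_t=G(z)U_{t-1}+W_t$ with $G=B/A$. Assume that $A$ is stable with degree exactly $r$, that $B\in\mathcal P_d$, and that $A$ and $B$ are coprime. The disturbance may be coloured. We only impose the open-loop condition

$$\frac1n\sum_{t=1}^n\varphi'_tW_{t-k}\to0\quad\text{almost surely},\qquad k=0,\dots,r .$$

With $\xi_t=[-Y_{t-1},\dots,-Y_{t-r},\varphi_t^T]^T$, the plant reads $Y_t=\xi_t^T\vartheta+A(z)W_t$. Here $\vartheta$ collects the unknown coefficients of $A$ and $B$.

**Corollary 1** (*IV Consistency without Exceptions*). *Under these assumptions, the matrix $\Gamma=\lim\frac1n\sum\varphi'_t\xi_t^T$ has full column rank for every admissible input if and only if the bank is complete for $A$. In particular, with the $d+r$ instruments given by $\varphi_t$ and (4), the estimator*

$$\hat\vartheta_n=\Big(\sum_{t=1}^n\varphi'_t\xi_t^T\Big)^{-1}\sum_{t=1}^n\varphi'_tY_t$$

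*is strongly consistent for every such plant and every input that is persistently exciting of order $d+2r$.*

**Proof.** The columns of $\Gamma$ consist of the inner products of a basis of $\mathcal V$ with

$$-zG,\ \dots,\ -z^rG,\ 1,\ \dots,\ z^{d-1}.$$

These $d+r$ functions belong to $\mathcal G(A)$. A linear relation among them reads $A\tilde B=z\tilde AB$, with $\tilde A\in\mathcal P_r$ and $\tilde B\in\mathcal P_d$. Coprimeness forces $A$ to divide $\tilde A$, so $\tilde A=\tilde B=0$. The functions thus form a basis of $\mathcal G(A)$, and the nonzero null vectors of $\Gamma$ correspond to blind spots.

For (4), $\Gamma$ is square and invertible by Theorem 5. Since $\frac1n\sum\varphi'_tA(z)W_t\to0$, consistency follows. □

For extended IV with delayed inputs, Theorem 3 shows that $d+s^*(r,\rho)$ instruments guarantee full rank when the poles have modulus at most $\rho$. Its proof shows that fewer do not for $A=(1-\rho z)^r$.

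## 5. Quantitative aspects of UD-SPS with delayed inputs

The conclusions of [1] ask whether a model class that has not yet been invalidated is still fit for use. We give an answer in terms of the simulation error on the observed input. Throughout this section the bank is the delayed one, $s\ge r$, and

$$\epsilon=\epsilon(A,s)=\min_{M\in\mathcal P_{s-r+1}}\|1-AM\|_\infty .$$

### 5.1. The visible share of the model error

**Theorem 6** (*Worst-Case Visibility*).

*(i) Over all $G\in\mathcal G(A)\setminus\mathcal P_d$ and all admissible inputs,*

$$\sup\ \frac{\operatorname{dist}_\mu(G,\mathcal P_{d+s})}{\operatorname{dist}_\mu(G,\mathcal P_d)}=\epsilon .$$

*Thus the extra lags explain at least a fraction $1-\epsilon^2$ of the unmodelled power, and this constant is sharp.*

*(ii) If $J(A,s)<1$, then $\epsilon<1$.*

*(iii) Suppose that all poles have modulus at most $\rho$, that $\rho<\lambda<1$, and that*

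$$\eta=\frac{\lambda^{s+1}}{1-\lambda}\Big(\frac{1-\rho\lambda}{\lambda-\rho}\Big)^r<1 .$$

*Then $\epsilon\le\eta/(1-\eta)$.*

**Proof.** (i) Let $E=C/A$ be the residual of $G$ after projection on $\mathcal P_d$. We have $E-CM=(1-AM)E$ and $CM\in\mathcal P_{d+s}$, which gives the upper bound.

For the lower bound, take $C_0$, $Z$ and $\Omega$ as in the proof of Theorem 1. Let $G=C_0/A$. This function is not in $\mathcal P_d$, since it has $\ell\ge d$ zeros. The minimax theorem gives

$$\max_\nu\ \min_M\ \sum_{\zeta\in\Omega}\nu_\zeta|1-AM|^2(\zeta)=\min_M\ \max_\Omega|1-AM|^2,$$

where $\nu$ ranges over probability vectors. The right-hand side tends to $\epsilon^2$ as $T\to\infty$, because the degrees are bounded and $\Omega$ becomes dense. Given $\delta>0$, we can therefore choose a large $T$ and a strictly positive $\nu$ for which the inner minimum on the left is at least $\epsilon^2-\delta$.

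Give mass $\nu_\zeta/|G(\zeta)|^2$ to each $\zeta\in\Omega$, and mass $c$ to each point of $Z$. Then $\operatorname{dist}_\mu^2(G,\mathcal P_d)\le\langle G,G\rangle_\mu=1$. As $c\to\infty$, the best approximants to $G$ in $\mathcal P_{d+s}$ stay bounded. Each of their limit points vanishes on $Z$, and so has the form $C_0M$. Since $G-C_0M=G(1-AM)$, we obtain

$$\liminf_{c\to\infty}\operatorname{dist}^2_\mu(G,\mathcal P_{d+s})\ge\epsilon^2-\delta .$$

(ii) For $\lambda>1$ close to $1$, the polynomial $A_\lambda$ is stable and $J(A_\lambda,s)<1$. By Theorems 1 and 2, some $A_\lambda M$ is positive real. Then $p(z)=A(z)M(z/\lambda)$ has strictly positive real part on $\mathbb T$. Hence $\|1-cp\|_\infty<1$ for small $c>0$.

(iii) Put $A^*(z)=z^rA(1/z)$ and $\|C\|_A=\|C/A\|_\infty$. For a real polynomial $C$, let $\mathsf RC\in\mathcal P_r$ be the remainder of $z^sC$ on division by $A^*$. For $z\in\mathbb T$, Cauchy's formula gives

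$$\frac{\mathsf RC(z)}{A^*(z)}=\frac1{2\pi\mathrm i}\oint_{|\zeta|=\lambda}\frac{\zeta^sC(\zeta)}{A^*(\zeta)(z-\zeta)}\,d\zeta .$$

On the contour, $|C/A|\le\|C\|_A$ and $|A/A^*|\le\big((1-\rho\lambda)/(\lambda-\rho)\big)^r$. On $\mathbb T$, $|A^*|=|A|$. Therefore $\|\mathsf RC\|_A\le\eta\|C\|_A$.

For $C\in\mathcal P_r$, perform this division with $z^{r-1}C(1/z)$ in place of $C$, and reverse the coefficients of the resulting identity. Reversal preserves $\|\cdot\|_A$, so we obtain a linear map $\mathsf S$ on $\mathcal P_r$ such that

$$C=AH+z^s\,\mathsf SC,\qquad H\in\mathcal P_s,\qquad\|\mathsf SC\|_A\le\eta\|C\|_A .$$

Choose $C=(I-\mathsf{RS})^{-1}\mathsf RA$, so that $\|C\|_A\le\eta/(1-\eta^2)$. Modulo $A^*$,

$$AH\equiv C-\mathsf{RS}C=\mathsf RA\equiv z^sA .$$

Since $A$ and $A^*$ are coprime, $H=z^s-A^*M_1$ with $M_1\in\mathcal P_{s-r+1}$. Thus $z^sH(1/z)$ has the form $1-AM$, and

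$$\epsilon\le\|H\|_\infty\le(1+\eta)\|C\|_A\le\frac{\eta}{1-\eta}.\qquad\square$$

**Remark 2.** Fix $\rho$ and $\delta>0$, and let $r\to\infty$. If $s\le(1-\delta)r\kappa$, the worst-case visible share is eventually zero, by Theorem 3. If $s\ge(1+\delta)r\kappa$, it tends to one exponentially fast. To see this, note that

$$(1+\delta)\kappa\log\lambda+\log\frac{1-\rho\lambda}{\lambda-\rho}$$

vanishes at $\lambda=1$ with derivative $\delta\kappa$. It is therefore negative for $\lambda$ slightly below $1$, and (iii) applies.

### 5.2. What a nonempty region certifies

**Theorem 7** (*Finite Sample Accuracy*). *Let $G\in\mathcal G(A)$, let the noise be as in Section 2.1, and suppose that $v=\sqrt{1-\epsilon^2}>0$. Let the input be any deterministic sequence with $U_t=0$ for $t<0$ and $R'_n$ invertible. Put $h=\max_{t\le n}\varphi_t'^T(nR'_n)^{-1}\varphi'_t$. For every $\delta\in(0,1)$, with probability at least*

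$$1-\delta-\frac{4m(d+1)h}{qv^2},$$

*all $\theta\in\widehat\Theta_n^{\rm UD}$ satisfy*

$$\frac1n\sum_{t=1}^n\big(G(z)U_{t-1}-\varphi_t^T\theta\big)^2\le\frac{16\,m\,(d+s)\,\sigma^2}{q\,\delta\,v^2\,n}.$$

**Proof.** Let $e\in\mathbb R^n$ be the vector of the errors $G(z)U_{t-1}-\varphi_t^T\theta$, and let $N$ be the noise vector. Let $\Pi$ be the orthogonal projector onto the span of the $d+s$ regressor sequences. With $D_i=\operatorname{diag}(\alpha_{i,1},\dots,\alpha_{i,n})$, we have

$$n\|Q_i(\theta)\|^2=\|\Pi D_i(e+N)\|^2 .$$

Write $e_t=(C/A)U_{t-1}$, and let $M$ attain $\epsilon$. The sequence $AMe_t=CM\,U_{t-1}$ lies in the range of $\Pi$. The filter $1-AM$ is causal with gain $\epsilon$, and $e_t=0$ for $t\le0$. Hence $\|(I-\Pi)e\|\le\epsilon\|e\|$, that is, $\|\Pi e\|\ge v\|e\|$.

As $\theta$ varies, $e$ stays in a deterministic subspace of dimension at most $d+1$. Let $\Lambda$ be the orthogonal projector onto it, and set

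$$X=\frac1q\sum_{i=1}^{m-1}\|\Pi D_i\Lambda\|_F^2,\qquad V=\|\Pi N\|^2+\frac1q\sum_{i=1}^{m-1}\|\Pi D_iN\|^2 .$$

If $\theta\in\widehat\Theta_n^{\rm UD}$, then $\|\Pi(e+N)\|^2\le\frac1q\sum_{i\ge1}\|\Pi D_i(e+N)\|^2$. The triangle inequality gives

$$v\|e\|\le\sqrt X\,\|e\|+\sqrt{2V}.$$

Thus $\|e\|^2\le8V/v^2$ whenever $X\le v^2/4$. Finally,

$$\mathbb E[X]=\frac{m-1}q\sum_t\Pi_{tt}\Lambda_{tt}\le\frac{m(d+1)h}{q},\qquad\mathbb E[V]\le\frac{2m(d+s)\sigma^2}q .$$

Markov's inequality, applied to $X$ and to $V$, completes the proof. □

For a bounded input with $\lim R'_n\succ0$, we have $h=O(1/n)$. All surviving models then have mean squared simulation error of order $1/n$ in probability, uniformly in the numerator of the plant. In contrast, in the blind spots of Proposition 1 a model with arbitrarily large error can survive.

## 6. A numerical illustration

Table 1 evaluates Theorem 3. Its entries do not depend on the model order $d$.

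**Table 1.** Least number of extra regressors that guarantees detection for $r$ poles of modulus at most $\rho$.

| $r$ | Delayed, $\rho=0.5$ | Delayed, $\rho=0.8$ | Delayed, $\rho=0.9$ | Delayed, $\rho=0.99$ | Mirrored, any $\rho<1$ |
|---|---|---|---|---|---|
| 1 | 1 | 1 | 1 | 1 | 1 |
| 2 | 2 | 3 | 7 | 65 | 2 |
| 3 | 3 | 9 | 18 | 183 | 3 |
| 4 | 6 | 15 | 31 | 321 | 4 |

For second-order plants, the three values of $s$ suggested in [1] can be settled by hand. One lag never gives a guarantee. Two lags do if and only if $\rho\le1/\sqrt2$. Three lags do if and only if $\rho\le4/5$, since at that radius (3) becomes the identity

$$2\arctan\frac9{\sqrt{15}}-3\arctan\frac1{\sqrt{15}}=\frac\pi2 .$$

In this boundary case the multiplier is $M=1+z$. Indeed, for $z=e^{\mathrm i\omega}$,

$$\operatorname{Re}\Big[\big(1-\tfrac45z\big)^2(1+z)\Big]=\tfrac1{25}(1+\cos\omega)(8\cos\omega-7)^2 .$$

## 7. Conclusions and future work

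For rational plants and inputs of unknown colour, the detectability condition of UD-SPS with delayed inputs is a positive realness condition. The number of lags it requires is governed by the group delay associated with the poles, and is unbounded already for second-order plants. Mirroring the extra regressors removes all blind spots with the minimal number $r$ of regressors, and leaves the exact coverage intact.

The guarantee for the mirrored bank is asymptotic. We have not proved a visibility bound for it that is uniform in the input spectrum, and the choice of bank that detects fastest remains open. Closed-loop data, for which future inputs depend on the noise, also need a different argument.

## Appendix. A useful result

The following is a standard separation argument, in the form used above.

**Lemma 2.** *Let $\lambda_\zeta$, $\zeta\in\mathbb T$, be linear functionals on a finite-dimensional real space, depending continuously on $\zeta$. Suppose that only $x=0$ satisfies $\lambda_\zeta(x)\ge0$ for all $\zeta$. Let $\Omega_T$ be the set of $T$-th roots of unity outside a fixed finite set. For all large $T$, every linear functional, including zero, equals $\sum_{\zeta\in\Omega_T}w_\zeta\lambda_\zeta$ for some strictly positive weights $w_\zeta$.*

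**Proof.** For large $T$, only $x=0$ satisfies $\lambda_\zeta(x)\ge0$ for all $\zeta\in\Omega_T$. Otherwise a limit of unit vectors would contradict the hypothesis, since $\Omega_T$ becomes dense. The cone generated by these finitely many functionals is closed and has a trivial dual cone, so it is the whole dual space. Given a functional $\lambda$, write $\lambda-\sum_{\Omega_T}\lambda_\zeta$ as a nonnegative combination and add one to each coefficient. □
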